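# A Short Convergence Proof for Decentralized Learning with Virtual Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning, nodes interleave local gradient steps with averaging over a graph. Shatter, due to Biswas et al., splits each model into chunks that are exchanged by virtual nodes, and its main theorem asserts a convergence rate for smooth non-convex losses. We give a short, self-contained proof of this rate, with the same dependence on every parameter. A symmetry argument replaces the computation of edge correlations, and a single maximum replaces the consensus recursions.

The theorem needs one correction. With two or more chunks, its aggregation rule does not preserve agreement, and we show that the statement as printed is false. We prove the full rate for the centered rule that the original calculation actually treats. We also prove it for the printed rule when each chunk travels on its own random regular graph.

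## 1 Introduction

In decentralized learning (DL), $n$ nodes minimize the average of their private losses by communicating with neighbors [11]. Shatter [2] is a DL algorithm designed for privacy. Each real node (RN) cuts its model into $k$ chunks and hands them to $k$ virtual nodes (VNs), which gossip over a fresh random regular graph in every round.

Theorem 1 of [2] states that Shatter attains the rate of decentralized stochastic gradient descent (SGD) with local updates. Its proof first computes a contraction factor from the joint probabilities of pairs of edges. It then argues that the proofs of two general convergence theorems [6, 9] carry over. Most of the work thus lies in those theorems.

Our proof invokes no external convergence result. Our contributions are the following:

- We prove the rate, with explicit constants, for every communication step that preserves the average and contracts disagreement in mean square. These are exactly the two properties on which [2] relies (Section 5.1).
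- We verify both properties in a few lines for two corrected forms of Shatter, one keeping its random graph and the other keeping its aggregation rule (Sections 4 and 5.1).
- We show that a correction is unavoidable: on the original random graph, the rate fails for both aggregation rules described in [2] (Section 5.2).

## 2 Background and Preliminaries

### 2.1 The Shatter Algorithm

There are $n\ge2$ RNs $N_1,\dots,N_n$, with losses $f_i:\mathbb R^d\to\mathbb R$ and objective $f=\frac1n\sum_i f_i$. The coordinates are partitioned into $k$ chunks, in the same way at every node. The VN $v_i(s)$ carries chunk $s$ of its *parent* $N_i$.

All RNs start from the same model $\theta^{(0)}$. We write $\theta_i^{(t)}$ for the model of $N_i$ at the start of round $t$, a bar for an average over nodes, and $|\cdot|$ for the Euclidean norm. Round $t$ has three phases.

1. *Local training.* Each $N_i$ makes $H\ge1$ updates $\theta_i\leftarrow\theta_i-\eta g_i$, where $g_i$ is a stochastic gradient of $f_i$ at its current model.
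2. *Chunk exchange.* An $r$-regular graph $\mathcal G_t$ on the $nk$ VNs is drawn independently of the past, and each VN sends its chunk to its neighbors. In [2], the graph is *uniform* among all such graphs.
3. *Aggregation.* Each RN adds up the chunks received by its VNs and divides by $r$.

Fix a round and a chunk $s$, and define the $n\times n$ matrix $W$ by
$$W_{ij}=\text{the fraction of the $r$ neighbors of $v_j(s)$ whose parent is $N_i$}.$$
Its columns are probability vectors. If $y\in\mathbb R^n$ lists the nodes' values of one coordinate of chunk $s$, then aggregation is
$$y\mapsto Wy. \tag{A}$$
This is the rule for which the theorem is stated [2, Section 5.1]. The system description [2, Section 4.2] instead has each RN average its own copy with those it receives:
$$y_i\mapsto \frac{y_i+r(Wy)_i}{1+r(W\mathbf 1)_i}. \tag{B}$$

### 2.2 Assumptions and the Claimed Rate

We work under the assumptions of [2].

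**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\zeta^2$ for all $x$. Moreover, $f(\theta^{(0)})-\inf f\le F_0$, where $0<F_0<\infty$.

**Assumption 2.** At each local step, conditionally on the past, the errors $g_i-\nabla f_i(\theta_i)$ have mean zero and are independent across nodes. They satisfy $\frac1n\sum_i\mathbb E|g_i-\nabla f_i(\theta_i)|^2\le\sigma^2$.

For $nk\ge4$, put
$$\rho=\frac{nk}{r(nk-1)}\left(1+\frac{k-r}{nk-3}+\frac{(k-1)(r-1)}{(nk-2)(nk-3)}\right).$$
Theorem 1 of [2] asserts that if $\rho<1$, then for every $T\ge1$ some constant stepsize $\eta>0$ gives
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar\theta^{(t)})|^2
=\mathcal O\!\left(\sqrt{\frac{LF_0\sigma^2}{nHT}}+\frac{LF_0}{(1-\rho)T}
+\left[\frac{LF_0\big(H\zeta+\sigma\sqrt{(1-\rho)H}\big)}{(1-\rho)HT}\right]^{2/3}\right). \tag{1}$$

## 3 Motivation behind the Proof

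Three observations guide the argument.

**1) The consensus recursions need not be solved.** Let $D^2$ be the largest mean-square disagreement of the whole run. If communication removes a fraction $p$ of the disagreement, every round starts at or below $(1-p)D^2$. When $D$ is large, $H$ local steps add less than $pD^2$, so the maximum could never be reached. Hence $D$ is small.

**2) The exact contraction factor is not needed.** By symmetry, the factor is at most the probability that two random neighbors of a VN have the same parent. For $r\ge2$, this probability is at most $3/4$, which already gives (1).

**3) Rule (A) does not preserve agreement.** The contraction lemma of [2] is proved after reducing to $\bar y=0$. This reduction requires $W\mathbf 1=\mathbf 1$, meaning that each RN receives each chunk exactly $r$ times. On a uniform graph with $k\ge2$, an RN may receive no copy of a chunk. Rule (A) then sets that chunk to zero, even if all nodes previously agreed.

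## 4 Design of the Corrected Communication Step

We consider two ways to restore agreement.

**Keeping the graph.** Exactly one rule coincides with (A) on zero-mean vectors and commutes with adding a constant. It is the *centered rule*
$$y\mapsto\bar y\mathbf 1+W(y-\bar y\mathbf 1). \tag{C}$$
The zero-mean calculation in [2] therefore concerns this rule. It equals (A) whenever $W\mathbf 1=\mathbf 1$. Otherwise it uses the global average, so it is an idealization rather than a decentralized protocol.

**Keeping the rule.** A *layered graph* is the union, over $s=1,\dots,k$, of independent uniform $r$-regular graphs on $\{v_1(s),\dots,v_n(s)\}$. It exists when $r<n$ and $nr$ is even. Here $W$ is symmetric, so $W\mathbf 1=\mathbf 1$ and (A) equals (C). The aggregation rule and the number and size of messages are those of the original theorem. For $k=1$, layered and uniform graphs coincide. One graph per chunk is also the design of Mosaic Learning [3].

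## 5 Theoretical Analysis

### 5.1 Convergence of Shatter

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho<1$. Suppose that communication uses either rule (C) on uniform graphs or rule (A) on layered graphs. Then for every $T\ge1$ there is a constant stepsize $\eta>0$ for which (1) holds, with an absolute implied constant.*

We deduce this from a statement that does not mention graphs.

**Definition.** Let $0<p\le1$. A random map $\mathcal C$ on $(\mathbb R^d)^n$ is *$p$-mixing* if, for every fixed $\theta=(\theta_i)_i$, the tuple $\mathcal C(\theta)$ has average $\bar\theta$ and
$$\mathbb E\sum_i|\mathcal C(\theta)_i-\bar\theta|^2\le(1-p)\sum_i|\theta_i-\bar\theta|^2.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that each round consists of $H$ local steps followed by a $p$-mixing map drawn independently of the past. Then for every $T\ge1$, the stepsize in (7) below gives*
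$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar\theta^{(t)})|^2
\le12\sqrt{\frac{LF_0\sigma^2}{nHT}}+\frac{40LF_0}{pT}
+177\left[\frac{LF_0\big(H\zeta+\sigma\sqrt{pH}\big)}{pHT}\right]^{2/3}.$$

Both proofs are given in full in Appendix A.1, after a lemma showing that (C) is $\frac14$-mixing.

*Remark 1.* Theorem 1 covers the unmodified rule (A) on uniform graphs whenever the contraction lemma of [2] is true. Indeed, applying that lemma to identical models forces $W\mathbf 1=\mathbf 1$ almost surely, and then (A) equals (C).

### 5.2 Necessity of a Correction

**Theorem 3.** *Let $k\ge2$, $r\ge2$ and $n>2r$, with $nkr$ even, and use uniform graphs. Then $\rho<1$. For each of the rules (A) and (B), there are fixed convex losses satisfying Assumptions 1 and 2 with $\sigma=0$ for which (1) fails:*

- *(a) Under rule (A), for any given $H$, the left side of (1) is at least $1-o(1)$ as $T\to\infty$, uniformly in $\eta>0$.*
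- *(b) Under rule (B), for $H=1$, the left side is $\Omega(T^{-1/2})$ uniformly in $\eta>0$, whereas the right side is $\mathcal O(T^{-2/3})$.*

The proof is in Appendix A.2 and plays no part in the convergence proof.

*Remark 2.* These parameters include the values $n=100$ and $k=r=8$ used in the experiments of [2]. Part (b) concerns only a worst-case rate and does not contradict those experiments.

## 6 Related Work

**General analyses of decentralized SGD.** The rate in Theorem 2 is known. Koloskova et al. [9] prove it for symmetric doubly stochastic matrices, with gradients averaged over all local steps, extending Li et al. [10]. Even et al. [6] treat asynchronous variants. The proof in [9] derives consensus recursions coupled to the gradient norms and unrolls them with a separate summation lemma. This route remains in use in recent work [15]. Step 1 of our proof replaces those recursions and the summation lemma. It exploits the uniform bounds $\sigma$ and $\zeta$ assumed in [2], whereas [9] allows weaker assumptions.

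**Techniques we borrow.** The descent inequality and the balancing of the stepsize are standard [7, 9, 11], as is the study of gossip through $\mathbb E[W^\top W]$ [4]. Time-uniform consensus bounds are known for local SGD with exact averaging [13] and for Epidemic Learning with one local step [5]. Bounding a maximum in terms of itself is a classical device. Patel et al. [12] use a related self-bounding argument for heterogeneity in convex local SGD. Alghunaim [1] avoids unrolling by another method, a time-varying quadratic norm, for gradient tracking with convex losses and deterministic graphs.

**Model fragmentation.** Mosaic Learning [3] extends the rate of Epidemic Learning to one gossip matrix per fragment. It also remarks that the analysis of [9] applies when these matrices are doubly stochastic. For layered graphs, our contribution is therefore the proof.

**Unbalanced aggregation.** It is well known that column-stochastic mixing alone need not produce agreement [14], and push-sum [8] is the usual remedy. For a normalized rule similar to (B), the upper bound in [5] has a heterogeneity term of order $T^{-1/2}$, consistent with Theorem 3(b). We know of no earlier counterexample to the theorem of [2].

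## 7 Final Remarks

Once the communication step preserves agreement, the rate claimed for Shatter follows from a collision probability, a maximum, and the usual descent inequality.

**Scope.** We do not prove the statement of [2] verbatim, since Theorem 3 refutes it. Theorem 1 changes only the communication step. The assumptions on the losses and noise, the quantity bounded, and all three terms of the rate are retained.

**Privacy.** We have not examined the privacy theorems of [2]. They concern uniform graphs and would need a separate analysis for layered ones.

## A Postponed Proofs

### A.1 Proofs of Theorems 1 and 2

The graph enters only through the following lemma.

**Lemma 4.** *If $r\ge2$, rule (C) is $\frac14$-mixing on both uniform and layered graphs.*

*Proof.* It suffices to treat one coordinate, say in chunk $s$. The columns of $W$ sum to one, so (C) preserves the average.

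Relabeling the RNs does not change the law of the graph. Hence $\mathbb E[W^\top W]$ has a common diagonal entry $\alpha$ and a common off-diagonal entry $\beta\ge0$. For $y$ with $\sum_i y_i=0$, this gives
$$\mathbb E|Wy|^2=(\alpha-\beta)|y|^2\le\alpha|y|^2.$$

Now $\alpha=\mathbb E\sum_iW_{ij}^2$ is the probability that two neighbors of $v_j(s)$, chosen uniformly and independently, have the same parent. The two are distinct with probability $1-1/r\ge\frac12$. In a layered graph, distinct neighbors have different parents. In a uniform graph, they form a uniform pair among the other $nk-1$ VNs, so they share a parent with probability at most $\frac{k-1}{nk-2}\le\frac12$. In both cases $1-\alpha\ge\frac14$. ∎

*Proof of Theorem 2.* Put
$$\tau=H/p,\qquad S=\tau\zeta+\sqrt\tau\,\sigma,\qquad R=5\eta S,$$
and assume $0<\eta\le1/(5L\tau)$. Note that $\tau\ge H\ge1$.

**Notation.** For random tuples of $n$ vectors, use the inner product $\langle X,Y\rangle=\frac1n\sum_i\mathbb E[X_i\cdot Y_i]$ and its norm $\|\cdot\|$. A single random vector is viewed as a constant tuple. The maps $X\mapsto\bar X$ and $X\mapsto X^\perp=X-\bar X$ are orthogonal projections.

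Let $X_{t,h}$ be the tuple of models after $h$ local steps of round $t$, for $0\le h\le H$. Then
$$X_{t,h+1}=X_{t,h}-\eta(U_{t,h}+Z_{t,h}),$$
where $U_{t,h}$ lists the exact local gradients and $Z_{t,h}$ lists the errors. All these tuples have finite norm, by induction. Lowercase letters $x,u,z$ denote their averages, so $x_{t,0}=\bar\theta^{(t)}$ and $x_{t+1,0}=x_{t,H}$. We drop the indices when discussing a single step, and mark the result of that step by $+$.

By Assumption 2, $Z^\perp$ and $z$ are orthogonal to everything determined before the step, and
$$\|Z^\perp\|\le\sigma,\qquad\|z\|\le\sigma/\sqrt n.$$
By smoothness, $U$ is within distance $L\|X^\perp\|$ of the tuple $(\nabla f_i(x))_i$. Applying the two projections gives
$$\|U^\perp\|\le L\|X^\perp\|+\zeta,\qquad\|u-\nabla f(x)\|\le L\|X^\perp\|. \tag{2}$$

**Step 1: the disagreement never exceeds $R$.** Let $D$ be the maximum of $\|X_{t,h}^\perp\|$ over $t<T$ and $h\le H$, and suppose that $D>R$. Then (2) and the definition of $R$ give, at every local step,
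$$\eta\|U^\perp\|\le\eta LD+\eta\zeta\le\frac{2D}{5\tau},\qquad\eta^2\sigma^2<\frac{D^2}{25\tau}.$$
By orthogonality of the noise,
$$\|X_+^\perp\|^2\le\big(\|X^\perp\|+\eta\|U^\perp\|\big)^2+\eta^2\sigma^2
<\|X^\perp\|^2+\Big(\frac45+\frac4{25}+\frac1{25}\Big)\frac{D^2}{\tau}.$$
Each local step therefore adds less than $D^2/\tau=pD^2/H$ to $\|X^\perp\|^2$.

Each round starts with $\|X_{t,0}^\perp\|^2\le(1-p)D^2$, by the common initialization if $t=0$ and by mixing otherwise. Thus $\|X_{t,h}^\perp\|^2<D^2$ for all $t<T$ and $h\le H$, which contradicts the definition of $D$. So $D\le R$, and (2) yields, at every step,
$$\|u-\nabla f(x)\|\le LR. \tag{3}$$

**Step 2: descent.** By (3), $2\langle\nabla f(x),u\rangle\ge\|u\|^2-L^2R^2$. Since $x_+=x-\eta(u+z)$ and $L\eta\le\frac15$, smoothness gives
$$\begin{aligned}
\mathbb Ef(x_+)-\mathbb Ef(x)
&\le-\eta\langle\nabla f(x),u\rangle+\frac{L\eta^2}{2}\Big(\|u\|^2+\frac{\sigma^2}{n}\Big)\\
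&\le-\frac{2\eta}{5}\|u\|^2+\frac\eta2\Big(L^2R^2+\frac{L\eta\sigma^2}{n}\Big).
\end{aligned}$$
Communication does not move $x$, so the left side telescopes over all $HT$ steps:
$$\frac1{HT}\sum_{t<T}\sum_{h<H}\|u_{t,h}\|^2\le\frac{5F_0}{2\eta HT}+\frac54\Big(L^2R^2+\frac{L\eta\sigma^2}{n}\Big). \tag{4}$$

**Step 3: the gradient at the start of a round.** Let $a_t=\frac1H\sum_{h<H}\|u_{t,h}\|$. The errors $z_{t,h}$ are pairwise orthogonal, so
$$L\|x_{t,h}-x_{t,0}\|\le L\eta Ha_t+L\eta\sigma\sqrt H\le\tfrac15(a_t+LR).$$
Together with (3), this shows that for every $h<H$,
$$\|\nabla f(x_{t,0})\|\le\|u_{t,h}\|+LR+\tfrac15(a_t+LR).$$
Averaging over $h$ gives $\|\nabla f(x_{t,0})\|\le\frac65(a_t+LR)$. Hence
$$\|\nabla f(x_{t,0})\|^2\le3a_t^2+3L^2R^2\le\frac3H\sum_{h<H}\|u_{t,h}\|^2+3L^2R^2. \tag{5}$$

**Conclusion.** Combining (4), (5) and $R=5\eta S$, we obtain
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar\theta^{(t)})|^2\le\frac{8F_0}{\eta HT}+\frac{4L\eta\sigma^2}{n}+169L^2\eta^2S^2. \tag{6}$$
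Choose
$$\frac1\eta=5L\tau+\Big(\frac{L\sigma^2HT}{nF_0}\Big)^{1/2}+\Big(\frac{L^2S^2HT}{F_0}\Big)^{1/3}, \tag{7}$$
which satisfies $\eta\le1/(5L\tau)$. Substitute (7) into the first term of (6). Bound the second and third terms using the second and third summands of (7), respectively. The total is at most
$$\frac{40LF_0}{pT}+12\sqrt{\frac{LF_0\sigma^2}{nHT}}+177\Big(\frac{LF_0S}{HT}\Big)^{2/3}.$$
Since $S=(H\zeta+\sigma\sqrt{pH})/p$, this is the stated bound. ∎

*Proof of Theorem 1.* The formula for $\rho$ gives $\rho>1$ when $r=1$, so $r\ge2$. Its prefactor then lies in $(0,1]$. Since $r\le nk-1$, its parenthesis is at least $\frac{k-2}{nk-3}\ge-1$. Hence $\rho\ge-1$, and $p=(1-\rho)/8$ lies in $(0,\frac14]$.

Rule (A) equals (C) on layered graphs, so Lemma 4 shows that both communication steps are $p$-mixing. Theorem 2 now gives (1). ∎

### A.2 Proof of Theorem 3

*Proof.* We have $n\ge5$ and $nk\ge10$. The prefactor of $\rho$ is at most $\frac59$, and each of the two fractions in its parenthesis is at most $\frac15$. Thus $\rho\le\frac79$.

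Let $B_t$ indicate that $N_1$ receives no copy of chunk 1 in round $t$. These variables are independent with a common mean $q$, and we claim that $q>0$. Take any $r$-regular graph on $nk$ vertices. Since $n\ge r+1$, we can greedily choose $k$ pairwise non-adjacent vertices. They have at most $kr\le(n-1)(k-1)$ neighbors. Label the chosen vertices as the VNs of $N_1$, and their neighbors as VNs $v_j(s)$ with $j\ne1$ and $s\ne1$. Any completion of this labeling has $B_t=1$.

Both examples use exact gradients and losses that depend on a single coordinate of chunk 1. We consider only that coordinate, initialize it to 1, and write $m_t$ for its average at the start of round $t$.

**(a)** Fix $L>nH/q$, and let all $f_i$ equal a function $f$ with
$$f'(x)=1-L\max\{1-x,0\}.$$
This function is convex, $L$-smooth and minimized at $1-1/L$. Also, $f'\le1$ everywhere, $f'(0)=1-L$, and $f'=1$ on $[1,\infty)$.

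If $B_{t-1}=1$, then $N_1$ starts round $t$ at zero. With $B_{-1}=0$, the $nH$ gradients of round $t$ therefore sum to at most $nH-LB_{t-1}$. Rule (A) preserves the average, so
$$m_t\ge1+\frac\eta n\sum_{j=0}^{t-1}(LB_{j-1}-nH).$$
The sum does not depend on $\eta$. By the law of large numbers, it is nonnegative with probability tending to one. On that event $f'(m_t)=1$. Averaging over $t<T$ proves (a).

**(b)** Let $f_i(x)=\frac12(x-b_i)^2$, where $b\ne0$ and $\sum_ib_i=0$. Then $f'(x)=x$, so we must bound the average of $w_t=\mathbb E[m_t^2]$ from below.

Let $M$ be the row-stochastic matrix of rule (B) for chunk 1, and let $J=\mathbf 1\mathbf 1^\top/n$. By symmetry, $\mathbb EM=\mu I+(1-\mu)J$, and $|\mu|<1$ because all entries of $\mathbb EM$ are positive. The column sums of $M$ are exchangeable and add up to $n$. They thus have mean $\mathbf 1$ and covariance $\kappa(I-J)$ for some $\kappa\ge0$. When $B_t=1$, we have $M_{11}=1$ and $M_{i1}>0$ for some $i\ne1$, so the first column sum exceeds one. Hence $\kappa>0$.

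Let $y_t\in\mathbb R^n$ list the values just before aggregation in round $t$. Its average is $(1-\eta)m_t$, and it is independent of that round's matrix. Therefore
$$w_{t+1}=(1-\eta)^2w_t+\frac{\kappa}{n^2}\,\mathbb E|y_t^\perp|^2,\qquad
\mathbb Ey_t^\perp=\eta(1+\nu+\dots+\nu^t)\,b,$$
where $\nu=(1-\eta)\mu$. In particular, $w_t\ge(1-\eta)^{2t}$. There are three cases.

- If $\eta>2$, then $w_t\ge1$ for all $t$.
- If $\eta<T^{-1/2}$, then $w_t\ge1-2\eta t\ge\frac12$ for $0\le t\le\sqrt T/4$. The average is thus at least $1/(8\sqrt T)$.
- If $T^{-1/2}\le\eta\le2$, then $|\nu|\le|\mu|$ and $1+\nu+\dots+\nu^t\ge1-|\mu|$. Jensen's inequality gives $w_{t+1}\ge(1-\eta)^2w_t+\gamma\eta^2$, with $\gamma=\min\{1,\kappa(1-|\mu|)^2|b|^2/n^2\}>0$. Induction from $w_0=1$ yields $w_t\ge\gamma\eta/2\ge\gamma/(2\sqrt T)$.

In every case $\frac1T\sum_{t<T}w_t=\Omega(T^{-1/2})$, uniformly in $\eta$. ∎
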